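\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tave}{T_{\mathrm{ave}}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{Random Access in DNA Storage:\\ Short Proofs of the Wang--Yaakobi Formula and Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random access problem for DNA storage, the columns of a rank-$k$ matrix $G\in\bbF_q^{k\times n}$ are sampled with replacement until they span a prescribed standard basis vector. Wang and Yaakobi found an exact formula for the expected number of samples. From it they derived constructions with expectation at most $0.8811k$ for $k=3$ and below $0.862882k$ for $k=4$, for large $q$ and $n$. We give simpler proofs of these results. The formula reduces to one telescoping sum. The two upper bounds follow, without the formula, from six probabilities that involve only the supports of at most three samples, so no classification of subspaces or expansion in $q$ is needed. We also shorten the proofs of their lower bound on the average expectation for $n\geq k+1$ and of their bounds on recovering all strands for $n\geq k+2$.
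\end{abstract}

\section{Introduction}

A DNA storage system keeps its encoded strands in an unordered pool, and a sequencer reads them at random. The cost of retrieval therefore depends on how many reads are needed. Bar-Lev \textit{et al.}~\cite{cover} modeled this by encoding $k$ information strands into $n$ strands with a generator matrix $G$, and letting each read return a uniformly random column of $G$. In the \emph{random access} setting one information strand is requested. In the \emph{non-random access} setting all of them are.

Without coding, one strand takes $k$ reads on average, and a series of constructions has lowered this number~\cite{cover,combinatorial,geometry,first,bodur}. Wang and Yaakobi~\cite{WY} expressed the expectation as a sum over the subspaces of $\bbF_q^k$, and used the expression to improve the upper bounds for $k=3$ and $k=4$ over large fields. Their paper does not single out one theorem. We take this formula and these two bounds \cite[Lemma~3, Theorems~1 and~2]{WY} as its main result.

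The proof in~\cite{WY} counts sets of columns, applies M\"obius inversion on the subspace lattice, and sums ratios of binomial coefficients. It then classifies the subspaces by weight distribution, which gives six types for $k=3$ and fifteen for $k=4$. Finally it expands the contribution of each type in powers of $q-1$. For $k=4$ the terms of orders $q^3$, $q^2$ and $q$ cancel, and the constant term gives the bound.

In this work we follow the span of the samples as it grows. This proves the formula in a few lines. For the upper bounds we keep the construction of~\cite{WY}, but let $q\to\infty$ before computing anything. In the limit, a sample is wasted exactly when all the strands it involves are already known. The saving over $k$ reads is then a sum of three positive terms for $k=3$ and six for $k=4$. We also reprove the remaining theorems of~\cite{WY}. No result of that paper is used in any proof.

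Section~\ref{sec:pre} fixes the notation and reviews earlier work. Section~\ref{sec:formula} proves the formula, and Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:lower} and~\ref{sec:all} treat the lower bound and the non-random access setting. These four sections are independent of one another. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and Problem Formulation}

Write $[n]=\{1,\ldots,n\}$ and $H_n=\sum_{j=1}^n 1/j$, and let $q$ be a prime power. The standard basis vectors are $\be_1,\ldots,\be_k$, and a subspace spanned by some of them is \emph{standard}. The support $\supp(\bg)\subseteq[k]$ is the set of nonzero positions of $\bg$, and $\langle\cdot\rangle$ denotes linear span. Put
\[
c_m=\prod_{j=1}^m(1-q^j),\qquad\text{so that}\qquad \qbin{m}{d}=\frac{c_m}{c_d\,c_{m-d}}
\]
is the number of $d$-dimensional subspaces of $\bbF_q^m$. Binomial coefficients, ordinary or Gaussian, vanish outside their usual range.

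Let $G\in\bbF_q^{k\times n}$ have rank $k$, and sample its columns independently and uniformly. Let $\tau_i(G)$ be the first time at which the samples span $\be_i$, and $\tau(G)$ the first time at which they span $\bbF_q^k$. The maximum and the average of $\bbE[\tau_i(G)]$ over $i\in[k]$ are $T_{\max}(G)$ and $\Tave(G)$. Minimizing $T_{\max}(G)$, $\Tave(G)$ and $\bbE[\tau(G)]$ over $G$ gives $T_{\max}(q,n,k)$, $\Tave(q,n,k)$ and $T(q,n,k)$, respectively. We set
\[
T_{\max}(q,k)=\liminf_{n\to\infty}T_{\max}(q,n,k).
\]
For a subspace $\cU$, let $w_{\cU}$ be the fraction of the columns of $G$ that lie in $\cU$. For $I\subseteq[n]$, let $\langle I\rangle$ be the span of the columns indexed by $I$.

\subsection{Related Works}

Gruica \textit{et al.}~\cite{combinatorial} expressed $\bbE[\tau_i(G)]$ through the numbers of recovering sets of columns. This is the basis of the analyses in~\cite{geometry,WY}. It is also used by Van de Voorde and Zullo~\cite{arcs}, who build explicit geometric constructions and take the $k=4$ bound of~\cite{WY} as their benchmark. Cao and Kiah~\cite{cao} sum tail probabilities by generating functions. Kong \textit{et al.}~\cite{kong} use M\"obius inversion to obtain an exact formula for full recovery from several containers.

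The ingredients of Section~\ref{sec:upper} have earlier sources. Splitting the process into geometric waiting times is the classical coupon collector argument. In this problem it appears in~\cite{cover,combinatorial}, and for $k=2$ in \cite[Claim~1]{first}. Boruchovsky \textit{et al.}~\cite{first} also read recovery off a graph of supports, for their recovery complete matrices with columns of weight at most two. Symmetric ensembles with random supports are analyzed for large $k$ in~\cite{fountain,pi4}. That the rank of a matrix with generic entries depends only on its zero pattern is classical; see Edmonds~\cite{edmonds}.

The results reproved here are due to Wang and Yaakobi. Our contributions are the following simplifications.
\begin{itemize}
\item We prove the subspace formula by telescoping, with its coefficients in product form.
\item We evaluate the large-field limit of their construction directly from the supports of the samples that increase the rank.
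\item We shorten the counting in their other bounds, while keeping the overall strategy of those proofs.
\end{itemize}

\section{The Formula for the Expected Number of Samples}\label{sec:formula}

In this section we compute the distribution of $\tau_i(G)$, and hence its mean.

\begin{theorem}[cf.\ \cite{WY}, Lemma 3]\label{thm:formula}
Let $G\in\bbF_q^{k\times n}$ have rank $k$, and let $i\in[k]$ and $s\geq1$. Then
\[
\Pr[\tau_i(G)>s]=\sum_{\cU\not\ni\be_i}c_{k-1-\dim\cU}\,w_{\cU}^s
\qquad\text{and}\qquad
\bbE[\tau_i(G)]=1+\sum_{\cU\not\ni\be_i}c_{k-1-\dim\cU}\,\frac{w_{\cU}}{1-w_{\cU}},
\]
where $\cU$ runs over the subspaces of $\bbF_q^k$ that do not contain $\be_i$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:formula}]
Let $\cV$ be the span of the first $s$ samples. Since $\Pr[\cV\subseteq\cU]=w_{\cU}^s$, the first formula is the expectation of the identity
\[
\bm{1}[\be_i\notin\cV]=\sum_{\cU\supseteq\cV,\ \cU\not\ni\be_i}c_{k-1-\dim\cU},
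\]
which we now check. If $\be_i\in\cV$, the sum is empty. Otherwise let $m=k-1-\dim\cV$. The sum has $\qbin{m+1}{d}-\qbin{m}{d-1}=q^d\qbin{m}{d}$ terms with $\dim(\cU/\cV)=d$, so it equals
\[
\sum_{d=0}^m q^d\qbin{m}{d}c_{m-d}
=c_m\sum_{d=0}^m\frac{q^d}{c_d}
=c_m\left(1+\sum_{d=1}^m\Big(\frac1{c_d}-\frac1{c_{d-1}}\Big)\right)=1.
\]
As $G$ has rank $k$, each $w_{\cU}$ in the theorem is less than $1$. The second formula follows from $\bbE[\tau_i(G)]=1+\sum_{s\geq1}\Pr[\tau_i(G)>s]$.
\end{IEEEproof}

For fixed $q$ and $k$, one pass over the columns gives every $w_{\cU}$, so the expectation is computed in $O(n)$ operations.

\begin{remark}
In~\cite{WY} the coefficient of a $t$-dimensional subspace is written as
\[
\sum_{r=t}^{k-1}(-1)^{r-t}q^{\binom{r-t}{2}}\left(\qbin{k-t}{r-t}-\qbin{k-t-1}{r-t-1}\right)
=\sum_{d=0}^{m}q^{\binom d2}\qbin{m}{d}(-q)^d,\qquad m=k-1-t.
\]
This equals $c_m$ by the $q$-binomial theorem $\sum_d q^{\binom d2}\qbin{m}{d}X^d=\prod_{j=0}^{m-1}(1+q^jX)$~\cite{stanley}. The sum in~\cite{WY} omits $\cU=\{\bm 0\}$. That term vanishes if $G$ has no zero column, and must be kept otherwise.
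\end{remark}

\section{Constructions of Generator Matrices}\label{sec:upper}

This section proves the two upper bounds.

\begin{theorem}[cf.\ \cite{WY}, Theorems 1 and 2]\label{thm:upper}
We have
\[
\limsup_{q\to\infty}T_{\max}(q,3)<0.8811\cdot3
\qquad\text{and}\qquad
\limsup_{q\to\infty}T_{\max}(q,4)<0.862882\cdot4.
\]
\end{theorem}

Let $\pi$ be a rational probability distribution on the nonempty subsets of $[k]$ such that $\pi(B)$ depends only on $|B|$ and $x:=\pi(\{1\})>0$. Draw a vector by choosing its support from $\pi$ and filling the support with independent uniform nonzero elements of $\bbF_q$. This distribution is rational, so it is the column distribution of a rank-$k$ matrix $G_q$, and of every repetition of $G_q$. By symmetry,
\begin{equation}\label{eq:construction}
T_{\max}(q,k)\leq\bbE[\tau_1(G_q)].
\end{equation}
In the \emph{real model} we fill the support with independent uniform numbers from the interval $[1,2]$ instead, and take spans in $\bbR^k$. Let $\tau_i^{\bbR}$ be the corresponding recovery time, and write $\bbR^A=\langle\be_i:i\in A\rangle$.

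\begin{lemma}\label{lem:limit}
For fixed $k$ and $\pi$, we have $\bbE[\tau_1(G_q)]\to\bbE[\tau_1^{\bbR}]$ as $q\to\infty$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:limit}]
Fix $s$ and the supports of the first $s$ samples. The samples span $\be_1$ exactly when deleting the first row of their matrix lowers its rank, and this is decided by which minors vanish. As a polynomial in the nonzero entries, a minor is a sum of distinct monomials of degree at most $k$ with coefficients $\pm1$. If the sum is empty, the minor vanishes in both models. Otherwise it vanishes with probability $0$ over $\bbR$, and with probability at most $k/(q-1)$ over $\bbF_q$ by the Schwartz--Zippel lemma.\footnote{A nonzero polynomial of degree $d$ over a field, evaluated at independent uniform elements of a finite subset $X$ of the field, vanishes with probability at most $d/|X|$~\cite{schwartz}.} Hence $\Pr[\tau_1(G_q)>s]\to\Pr[\tau_1^{\bbR}>s]$. These probabilities are at most $(1-x)^s$, so we may sum over $s$.
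\end{IEEEproof}

From now on we work in the real model. Call a sample \emph{new} if it is not in the span of the earlier ones, and let $B_1,\ldots,B_k$ be the supports of the new samples, in order. Let $\cV_j$ be the span of the first $j$ new samples, and let $A_j=\{i:\be_i\in\cV_j\}$ be the set of strands they recover. The next lemma shows that only the supports matter.

\begin{lemma}\label{lem:supports}
Almost surely, the following hold for every $j$.
\begin{itemize}
\item[(a)] A sample drawn while the span is $\cV_j$ is new if and only if its support is not contained in $A_j$.
\item[(b)] The set $A_j$ contains exactly $|A_j|$ of the supports $B_1,\ldots,B_j$, counted with multiplicity. Every set $A$ that contains at least $|A|$ of them is a subset of $A_j$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:supports}]
A subspace that does not contain $\bbR^B$ meets it in a null set of $\bbR^B$. The samples are independent, so almost surely
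\begin{equation}\label{eq:generic}
\bg\in\cW\ \Longrightarrow\ \bbR^{\supp(\bg)}\subseteq\cW
\end{equation}
for each of the countably many choices of a sample $\bg$ and a space $\cW$ spanned by finitely many other samples and standard basis vectors. This gives (a).

For (b), let $i\in A_j$ and write $\be_i$ as a combination of the first $j$ new samples. If $\bg$ has a nonzero coefficient, then $\bg$ lies in the span of $\be_i$ and the other $j-1$ samples. This span is inside $\cV_j$, so $\supp(\bg)\subseteq A_j$ by~\eqref{eq:generic}. Thus those of the $j$ samples that are supported in $A_j$ form a basis of $\bbR^{A_j}$. The last assertion holds because $|A|$ linearly independent vectors in $\bbR^A$ span it.
\end{IEEEproof}

For $0\leq a<k$, define
\[
p_a=\sum_{B\subseteq[a]}\pi(B),\qquad
\theta_a=\frac1{1-p_a},\qquad
d_a=\binom ka\Big(\frac ak-p_a\Big)\theta_a,\qquad
P_{j,a}=\Pr\big[A_j=[a]\big].
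\]
In particular, $p_0=0$ and $\theta_0=1$.

\begin{lemma}\label{lem:saving}
In the real model, $\displaystyle\bbE[\tau_1^{\bbR}]=k-\sum_{1\leq a\leq j<k}d_aP_{j,a}$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:saving}]
Given the samples up to the $j$-th new one, the wait for the next new sample is geometric with mean $\theta_{|A_j|}$, by Lemma~\ref{lem:supports}(a). This wait is part of $\tau_i^{\bbR}$ exactly when $i\notin A_j$. Averaging over $i$ gives
\[
\bbE[\tau_1^{\bbR}]=\sum_{j=0}^{k-1}\bbE\left[\Big(1-\frac{|A_j|}{k}\Big)\theta_{|A_j|}\right].
\]
Now use $(1-a/k)\theta_a=1-(a/k-p_a)\theta_a$ and $\Pr[|A_j|=a]=\binom kaP_{j,a}$.
\end{IEEEproof}

It remains to find $P_{j,a}$ for $j\leq3$. Let $x,y,z,u$ be the values of $\pi$ on a set of size $1,2,3,4$, respectively. Then $p_1=x$, $p_2=2x+y$ and $p_3=3x+3y+z$. Let $b$ be the total $\pi$-weight of the sets with at least two elements other than $1$. Thus $b=y+z$ for $k=3$, and $b=3y+4z+u$ for $k=4$.

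\begin{lemma}\label{lem:six}
For $k\in\{3,4\}$,
\[
P_{1,1}=x,\qquad P_{2,1}=xb(1+\theta_1),\qquad P_{2,2}=yp_2+2x(x+y)\theta_1.
\]
For $k=4$, in addition,
\begin{align*}
P_{3,1}&=x\big(b^2-3(y+z)^2\big)(1+\theta_1+\theta_1^2),\\
P_{3,2}&=(y+2z+u)\big(yp_2(2+\theta_2)+2x(x+y)\theta_1(1+\theta_1+\theta_2)\big),\\
P_{3,3}&=\big((3y+z)^2-3y^2\big)p_3+3x(y+z)(1+\theta_1)(p_3-p_1)\theta_1+3P_{2,2}(p_3-p_2)\theta_2.
\end{align*}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:six}]
By Lemma~\ref{lem:supports}(b), $A_1=B_1$ if $B_1$ is a singleton, and $A_1=\emptyset$ otherwise. Likewise $A_2=B_1\cup B_2$ if this union has two elements. Otherwise $A_2$ is the singleton among $B_1,B_2$, or is empty if there is none. By Lemma~\ref{lem:supports}(a), a sequence $(B_1,\ldots,B_j)$ can occur only if $B_t\not\subseteq A_{t-1}$ for all $t$, and then its probability is
\[
\prod_{t=1}^j\pi(B_t)\,\theta_{|A_{t-1}|}.
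\]
Call a support \emph{inner} if it lies in $[a]$, and \emph{outer} otherwise. Lemma~\ref{lem:supports}(b) says that $A_j=[a]$ if and only if exactly $a$ of the $j$ supports are inner and any $\ell\geq1$ outer ones together have more than $\ell$ elements outside $[a]$. We add up these sequences.
\begin{itemize}
\item $a=1$. The inner support is $\{1\}$, of weight $x$, and each later support brings a factor $\theta_1$. An outer support needs two elements other than $1$, which has weight $b$. Two outer supports must not meet $\{2,3,4\}$ in the same pair, which leaves weight $b^2-3(y+z)^2$. Summing over the position of $\{1\}$ gives $P_{1,1}$, $P_{2,1}$ and $P_{3,1}$.

\item $a=2$. If the first inner support is $[2]$, the second is arbitrary, which contributes $yp_2$. If it is a singleton, the second must differ from it, which contributes $2x(x+y)\theta_1$. This gives $P_{2,2}$. For $P_{3,2}$ we insert an outer support containing $\{3,4\}$, of weight $y+2z+u$. Placing it first, second or third brings the extra factor $1,1,\theta_2$ in the former case and $1,\theta_1,\theta_2$ in the latter.

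\item $a=3$. All three supports lie in $[3]$, and we split according to $h=|A_2|$. The third support contributes $(p_3-p_h)\theta_h$. For $h=0$ the first two are not singletons and are not the same pair, so they contribute $(3y+z)^2-3y^2$. For $h=1$ they contribute $3x(y+z)(1+\theta_1)$, by the case $a=1$ within $[3]$. For $h=2$ they contribute $3P_{2,2}$.
\end{itemize}
\end{IEEEproof}

Substituting one set of weights for each $k$ finishes the argument.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
For $k=3$ take $(x,y,z)=(0.16,0.15,0.07)$, so that $3x+3y+z=1$. For $k=4$ take $(x,y,z,u)=(0.1097,0.0782,0.0124,0.0424)$, so that $4x+6y+4z+u=1$. These weights approximate the ones found numerically in~\cite{WY}. The definition of $d_a$ and Lemma~\ref{lem:six} give the following values, all rounded down.
\[
\begin{array}{c|ccc|ccc|cc|c}
k&d_1&d_2&d_3&P_{1,1}&P_{2,1}&P_{3,1}&P_{2,2}&P_{3,2}&P_{3,3}\\\hline
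3&0.619047&1.113207&&0.16&0.077104&&0.188595&&\\
4&0.630349&1.728929&1.640953&0.1097&0.076070&0.030463&0.069577&0.035465&0.140504
\end{array}
\]
Hence the sum in Lemma~\ref{lem:saving} is at least
\begin{align*}
0.619047\cdot0.237104+1.113207\cdot0.188595&>0.3567&&(k=3),\\
0.630349\cdot0.216233+1.728929\cdot0.105042+1.640953\cdot0.140504&>0.548472&&(k=4).
\end{align*}
Since $3-0.3567=0.8811\cdot3$ and $4-0.548472=0.862882\cdot4$, the theorem follows from~\eqref{eq:construction} and Lemmas~\ref{lem:limit} and~\ref{lem:saving}.
\end{IEEEproof}

\section{Lower Bounds for the Expected Number of Samples}\label{sec:lower}

Let $I_s$ be the set of the first $s$ distinct column indices sampled. It is a uniform $s$-subset of $[n]$, and given $I_s$ the wait for a further index has mean $n/(n-s)$. Therefore
\begin{equation}\label{eq:coupon}
\bbE[\tau_i(G)]=\sum_{s=0}^{n-1}\frac{n}{n-s}\Pr\big[\be_i\notin\langle I_s\rangle\big],
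\end{equation}
which is a form of \cite[Lemma~1]{combinatorial}. As in~\cite{WY}, we use a smallest dependent set of columns to find many sets that recover few strands. One pigeonhole count replaces their bound on the number of standard subspaces between two given subspaces. For $r,s\in[k]$, let
\[
Z(r,s)=\begin{cases}
\binom ns-\binom ks,& s<r,\\[4pt]
\binom{n-r-1}{s-r-1}+\sum_{t=1}^{r-1}\binom{r}{t-1}\binom{k-r}{s-t},& s\geq r.
\end{cases}
\]

\begin{theorem}[cf.\ \cite{WY}, Theorem 3]\label{thm:lower}
If $n\geq k+1$, then for every $q$,
\[
\Tave(q,n,k)\geq n-\frac{n(n-k)}{k}(H_n-H_{n-k})+\min_{1\leq r\leq k}\sum_{s=1}^k\frac{Z(r,s)}{k\binom{n-1}{s}}.
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For $s\leq k$, call an $s$-subset of $[n]$ \emph{bad} if its span is not a standard subspace of dimension $s$, and let $\zeta_s$ be the number of bad $s$-sets. An $s$-set recovers at most $s$ strands, and at most $s-1$ if it is bad. By~\eqref{eq:coupon},
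\begin{equation}\label{eq:zeta}
\Tave(G)\geq\sum_{s=0}^{k}\frac{n(k-s)}{k(n-s)}+\sum_{s=1}^k\frac{\zeta_s}{k\binom{n-1}{s}}.
\end{equation}
The first sum equals $n-\frac{n(n-k)}{k}(H_n-H_{n-k})$. Replacing a zero column by a nonzero one increases no $\tau_i$, so assume there is none. A smallest dependent set $C\subseteq[n]$ then has $r+1$ elements for some $r\in[k]$. We show that $\zeta_s\geq Z(r,s)$. The point is that in a family of $s$-sets with distinct spans, all but at most $\binom ks$ members are bad.

Note that if $I\neq J$ are $s$-sets with the same span, then $I\cup\{j\}$ is dependent for $j\in J\setminus I$. For $s<r$ this is impossible. So all $s$-sets have distinct spans, and $\zeta_s\geq\binom ns-\binom ks$.

For $s\geq r$, fix $c\in C$ and extend $C\setminus\{c\}$ to a basis $D\subseteq[n]$. Every dependent subset of $D\cup\{c\}$ contains $C$. Consider the $\binom ks$ subsets of $D$ of size $s$, together with the
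\[
N=\sum_{t=1}^{r-1}\binom r{t-1}\binom{k-r}{s-t}
\]
$s$-subsets of $D\cup\{c\}$ that contain $c$ and have at most $r-1$ elements in $C$. If two of these sets had the same span, each would have at least $r$ elements in $C$, by the note above. Both would then be subsets of the basis $D$, which is impossible. So at least $N$ members of the family are bad. The $\binom{n-r-1}{s-r-1}$ sets of size $s$ that contain $C$ are also bad, and they lie outside the family.
\end{IEEEproof}

The bound is exact when there is one redundant strand.

\begin{corollary}\label{cor:parity}
For all $q$ and $k$, we have $T_{\max}(q,k+1,k)=\Tave(q,k+1,k)=k$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:parity}]
For $n=k+1$, the identities of Pascal and Vandermonde give $Z(r,s)=\binom k{s-1}-r\binom{k-r}{s-r}$. So the right side of~\eqref{eq:zeta} is at least
\[
\frac1k\sum_{s=0}^k\left(\frac{(k+1)(k-s)+s}{k+1-s}-r\frac{\binom sr}{\binom kr}\right)=k+1-\frac{r(k+1)}{k(r+1)}\geq k.
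\]
Conversely, any $k$ columns of the parity code $[\be_1,\ldots,\be_k,\be_1+\cdots+\be_k]$ are independent. For this code, $\Pr[\be_i\notin\langle I_s\rangle]$ is $(n-s)/n$ for $s<k$ and $0$ for $s=k$. Then~\eqref{eq:coupon} gives $\bbE[\tau_i]=k$, as first shown in~\cite{cover}.
\end{IEEEproof}

\section{Recovering All Information Strands}\label{sec:all}

Here we keep both ideas of~\cite{WY}: averaging over sets of $k+2$ columns, and choosing $G$ at random. Passing to the dual code removes their case analysis, and one inequality replaces their asymptotic estimates. Duality and random codes are studied further for this problem in~\cite{duality,random}.

\begin{theorem}[cf.\ \cite{WY}, Theorems 4--6]\label{thm:all}
Let $f=n-k\geq2$. Then
\[
\frac{k-q+1}{(k+1)(q+1)}\cdot\frac nf
\leq T(q,n,k)-n(H_n-H_{n-k})
\leq\sum_{t=0}^{f-1}\frac{q^{-t}}{q-1}\cdot\frac{n}{f-t}
\leq\frac{q^2}{(q-1)^3}\cdot\frac nf.
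\]
In particular, for fixed $q$ and $k\to\infty$ the difference is $\Theta(n/f)$, uniformly in $f\geq2$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
Let $\varepsilon_s$ be the fraction of $s$-subsets of $[n]$ that do not span $\bbF_q^k$. After $s$ distinct indices, the wait for another has mean $n/(n-s)$. So $\bbE[\tau(G)]=n(H_n-H_{n-k})+\Delta(G)$, where $\Delta(G)=\sum_{s=k}^{n-1}n\varepsilon_s/(n-s)$.

For the lower bound, form a uniform $k$-set by deleting a random pair from a random $(k+2)$-set $D$. If $D$ does not span, neither does the $k$-set. Otherwise, write a basis of the linear relations among the columns in $D$ as a $2\times(k+2)$ matrix with columns $\bh_j$. If $\bh_j$ and $\bh_\ell$ are dependent, some nonzero relation avoids $j$ and $\ell$, so $D\setminus\{j,\ell\}$ does not span. Assign each $\bh_j$ to a one-dimensional subspace of $\bbF_q^2$ that contains it. There are $q+1$ such subspaces, so the Cauchy--Schwarz inequality gives
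\[
\varepsilon_k\geq\frac{(k+2)^2/(q+1)-(k+2)}{(k+2)(k+1)}=\frac{k-q+1}{(k+1)(q+1)}.
\]
Now use $\Delta(G)\geq n\varepsilon_k/f$.

For the upper bound, choose $G\in\bbF_q^{k\times n}$ uniformly. A union bound over the hyperplanes gives $\bbE[\varepsilon_{k+t}]\leq q^{-t}/(q-1)$. Matrices of rank less than $k$ maximize $\Delta$, so some matrix of rank $k$ has $\Delta$ at most its mean. The last inequality follows from $f\leq(t+1)(f-t)$ for $0\leq t<f$ and $\sum_{t\geq0}(t+1)q^{-t}=q^2/(q-1)^2$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We gave short proofs of the formula and the bounds of Wang and Yaakobi. The largest saving comes from taking the large-field limit first, which removes the need to know the weight distributions of subspaces. Two questions remain.
\begin{itemize}
\item Lemmas~\ref{lem:limit}--\ref{lem:saving} hold for every $k$ and reduce the limit to a finite sum over sequences of supports. Can this sum be evaluated in time polynomial in $k$?
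\item We have not shown that the construction is optimal. For $k\geq3$, does the infimum of $\bbE[\tau_1^{\bbR}]$ over $\pi$ equal $\liminf_{q\to\infty}T_{\max}(q,k)$?
\end{itemize}

\end{document}
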